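# Shared Scenario Supports: A Short Proof of the Main Theorem of KKT Atlas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual stochastic optimization, a small set of scenarios can serve many contexts when its probabilities vary with the context. The main theorem of You et al. (2026) shows that $d+1$ scenarios generated in an estimated $d$-dimensional subspace approximate the conditional Karush–Kuhn–Tucker (KKT) condition, and that fewer cannot match a full-dimensional set of conditional means. Its proof passes through principal angles, an optimal rotation of bases, and a Neumann series. We replace these steps by one identity for two unit vectors. The complete proof is about half a page long, needs no auxiliary lemma, and relaxes the perturbation hypothesis. We also shorten the proofs of the accompanying localization and decision bounds, removing a dimension factor and a sample-size condition from the former.

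## 1. Introduction

A planner who solves a stochastic program every day benefits from keeping that program small. In capacity planning, for example, demand has many components, but the marginal value of capacity may depend on only a few combinations of them. The planner can then keep a few demand scenarios fixed and adjust their probabilities to each day's conditions. The difficulty is that the relevant combinations are unknown.

You et al. (2026) address this difficulty with KKT Atlas. Their method divides the contexts into charts. In each chart it generates scenarios in the span of the leading $d$ left singular vectors $\widehat V$ of an empirical cross-covariance matrix $\widehat C$. Their main result, Theorem 2, establishes the sufficiency and minimality of $d+1$ shared scenarios.

Most of the work in that theorem concerns one matrix. Up to a residual, the cost gradient depends on a scenario $y$ only through $V^\top y$, where $V$ has $d$ orthonormal columns. The generated scenarios can realize every value of $V^\top y$ exactly when $V^\top\widehat V$ is invertible. To prove invertibility, You et al. bound the principal angles between $\widehat V$ and a basis $V^\star$ for the range of the ideal signal $C^\star$. They then construct a rotation aligning the two bases, estimate the aligned difference by a half-angle formula, and expand an inverse in a Neumann series.

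We work with one vector at a time. A unit vector $y$ in the range of $\widehat V$ lies close to the line through some unit vector $c$ in the range of $C^\star$. By symmetry, $c$ lies equally close to the line through $y$. Since $V^\top c$ is bounded away from zero, so is $V^\top y$.

**Contributions.**

(i) *We prove all three parts of the shared-support theorem by a short, direct argument.* The only spectral facts used are the singular value decomposition and the max–min description of singular values. The constant $1+\sqrt2\,\kappa$ in the original hypothesis improves to $1+\kappa$.

(ii) *We simplify the guarantees on either side of that theorem.* For chart localization, one scalar concentration inequality replaces two applications of matrix Bernstein and a union bound over charts. For decision quality, one inequality along a segment gives both the distance bound and the objective bound.

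Section 2 discusses earlier work. Sections 3 and 4 recall the problem and the construction. Section 5 states the guarantees, with theorems and assumptions numbered as in You et al. (2026), and Section 6 closes the paper. The proofs appear in the e-companion. Section EC.1.2 proves the main theorem and can be read independently of the other proofs.

## 2. Related Literature

Section 2.1 identifies what we retain from the original analysis. Sections 2.2 and 2.3 give the origins of our tools.

### 2.1. Contextual scenario generation

Qi et al. (2026) learn context-dependent probabilities on a prescribed support. Homem-de-Mello et al. (2026) show that one context-dependent scenario suffices for a class of two-stage problems with linear recourse. You et al. (2026) learn a support shared by all contexts in a chart, and theirs is the only earlier proof of the shared-support theorem that we know. The model, the assumptions, and the scenario construction below are theirs. So are the averaging and dimension-counting ideas in parts (ii) and (iii) of Theorem 2. Our change concerns part (i), on which the construction depends.

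### 2.2. Perturbation of singular subspaces

Wedin (1972) controls singular subspaces through residuals. Our estimate of the distance from $y$ to the range of $C^\star$ is the one-vector case of this idea, which You et al. use in matrix form. The symmetry between two unit vectors is also classical. It underlies short proofs that a nontrivial oblique projection and its complement have equal norms (Szyld 2006; Stern 2015, Theorem 4.1).

Invertibility can also be deduced from general perturbation theorems. The projection bound of Luo et al. (2021, Theorem 2) gives it with constant $2\kappa$, which falls short of the original theorem when $\kappa>1+1/\sqrt2$. Wedin's theorem and the triangle inequality for maximal angles (see Albeverio and Motovilov 2013) together give the constant $1+\kappa$. We therefore claim no new result in perturbation theory. Our argument reaches the same constant without invoking these theorems or introducing angles between subspaces.

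### 2.3. Covariance concentration and stability of minimizers

Shawe-Taylor and Cristianini (2003) derive dimension-free bounds for empirical moments from the inequality of McDiarmid (1989). We apply their approach to the weighted error over all charts at once. Bounding the displacement of a minimizer by gradient error divided by curvature is standard (Bonnans and Shapiro 2000, Proposition 4.32). Our version handles local curvature without a separate localization step.

## 3. Problem Setting and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\sigma_j(\cdot)$ for the $j$th largest singular value.

### 3.1. Contextual stochastic program

At a context $x\in\mathcal X\subseteq\mathbb R^{d_x}$, the uncertain parameter $\xi\in\Xi\subseteq\mathbb R^{d_\xi}$ has law $P_x$. A decision $z\in\mathcal Z\subseteq\mathbb R^{d_z}$ has loss $\ell(z,\xi;x)=f(z;x)+Q(z,\xi;x)$ and risk $R_0(z;x):=\mathbb E_{P_x}[\ell(z,\xi;x)]$. Put $R_0^\star(x):=\inf_{z\in\mathcal Z}R_0(z;x)$. Given $\eta_{\rm reg}\ge0$ and a center $z_0(x)\in\mathcal Z$, let $z(P;x)$ minimize
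$$
R(z;P,x):=\mathbb E_P[\ell(z,\xi;x)]+\frac{\eta_{\rm reg}}2\|z-z_0(x)\|^2
$$
over $\mathcal Z$.

**Assumption 1 (Strong convexity).** The set $\mathcal Z$ is nonempty, closed, and convex. The costs $f$ and $Q$ are proper, closed, and convex in $z$, and $\ell$ is $P_x$-integrable. For finitely supported $P$, the minimizer $z(P;x)$ exists and is unique. There are $\eta>0$ and $r_{\rm loc}\in(0,\infty]$ such that each $R(\cdot;P_x,x)$ has a minimizer $z(P_x;x)$ and is $\eta$-strongly convex on
$$
\mathcal B(x):=\{z\in\mathcal Z:\|z-z(P_x;x)\|\le r_{\rm loc}\}.
$$

### 3.2. Scenario gradients

**Assumption 2 (Differentiability).** The costs $f$ and $Q$ are differentiable in $z$ near $\mathcal Z$. The scenario gradient $\phi:=\nabla_zQ$ is $P_x$-integrable, and $\nabla_z\mathbb E_{P_x}[Q]=\mathbb E_{P_x}[\phi]$.

Replacing $P_x$ by a finitely supported law $P$ then changes the KKT condition by the gradient error
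$$
G(z;P,x):=\nabla_zR(z;P_x,x)-\nabla_zR(z;P,x)=\mathbb E_{P_x}[\phi(z,\xi;x)]-\mathbb E_P[\phi(z,\xi;x)].\tag{1}
$$

## 4. Construction of the Local Models

### 4.1. Context charts

Let $(x_i,\xi_i)$, $i=1,\dots,N$, be the training observations. Their contexts determine a positive diagonal scale matrix $\widehat D_x$, the norm $\|h\|_x:=\|\widehat D_x^{-1}h\|$, and an assignment $\tau_B$ of contexts to $B$ charts. The chart centroids $\bar x_b$ are included in $\mathcal X$. Let $I_b:=\{i:\tau_B(x_i)=b\}$, with $n_b:=|I_b|\ge2$. Let $z_b^{\rm SAA}$ be the decision at $\bar x_b$ under the empirical law of $(\xi_i)_{i\in I_b}$, and put
$$
\mathcal X_b:=\{x:\tau_B(x)=b\}\cup\{\bar x_b\},\qquad
\mathcal Z_b:=\{z_b^{\rm SAA}\}\cup\bigcup_{x\in\mathcal X_b}\mathcal B(x).
$$

### 4.2. Scenario directions

Fix an encoder $T:\Xi\to\mathbb R^{d_\xi}$ and a decoder $g$ from a subset of $\mathbb R^{d_\xi}$ to $\Xi$. Let $\widehat\mu_b$ be the mean of $(T(\xi_i))_{i\in I_b}$, and let $\widehat D_b$ be the positive diagonal matrix of their sample scales. Define
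$$
T_b(\xi):=\widehat D_b^{-1}\{T(\xi)-\widehat\mu_b\},\qquad
g_b(y):=g(\widehat\mu_b+\widehat D_by),
$$
$$
\widehat C_b:=\frac1{n_b}\sum_{i\in I_b}T_b(\xi_i)\,\phi(z_b^{\rm SAA},\xi_i;\bar x_b)^\top.
$$
The columns of $\widehat V_{b,d}$ are the leading $d$ left singular vectors of $\widehat C_b$, with ties broken arbitrarily.

### 4.3. Local scenarios and probabilities

A local model of dimension $d_b$ with $K_b$ scenarios has parameters $\theta_b=(u_{b,1},\dots,u_{b,K_b},a_b,\Gamma_b)$, where $u_{b,k}\in\mathbb R^{d_b}$, $a_b\in\mathbb R^{K_b}$, and $\Gamma_b\in\mathbb R^{K_b\times d_x}$. At context $x$, it gives the scenario $g_b(\widehat V_{b,d_b}u_{b,k})$ the probability
$$
p_{b,k}(x;a_b,\Gamma_b):=\operatorname{softmax}\bigl(a_b+\Gamma_b\widehat D_x^{-1}(x-\bar x_b)\bigr)_k.\tag{2}
$$
We denote the resulting decision by $z_b(x;\theta_b)$.

## 5. Theoretical Guarantees

Section 5.1 introduces the gradient model and bounds the error in $\widehat C_b$. Section 5.2 states the main theorem. Sections 5.3 and 5.4 turn to decisions and risk.

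### 5.1. Chart localization

**Definition 1 (Affine-gradient decomposition).** Fix $1\le d_b^\star\le\min\{d_\xi,d_z\}$, a matrix $V_b\in\mathbb R^{d_\xi\times d_b^\star}$ with orthonormal columns, and functions $\beta_b(z,x)\in\mathbb R^{d_z}$ and $H_b(z,x)\in\mathbb R^{d_z\times d_b^\star}$. For $z\in\mathcal Z_b$, $x\in\mathcal X_b$, and $y\in\operatorname{dom}g_b$, the residual $r_b$ is defined by
$$
\phi(z,g_b(y);x)=\beta_b(z,x)+H_b(z,x)V_b^\top y+r_b(z,y,x).\tag{3}
$$

**Assumption 3 (Uniform bounds).** Under each $P_x$ with $x\in\mathcal X_b$, the vector $T_b(\xi)$ is integrable and $g_b(T_b(\xi))=\xi$ almost surely. There are $r_{y,b}\in(0,\infty]$ and finite $\overline H_b,\varepsilon_b^{\rm aff}\ge0$ such that, whenever $z\in\mathcal Z_b$, $x\in\mathcal X_b$, and $\|y\|\le r_{y,b}$, we have $y\in\operatorname{dom}g_b$ and
$$
\|H_b(z,x)\|\le\overline H_b,\qquad
\|\mathbb E_{P_x}[r_b(z,T_b(\xi),x)]\|\le\varepsilon_b^{\rm aff},\qquad
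\|r_b(z,y,x)\|\le\varepsilon_b^{\rm aff}.
$$

Let $\mu_T(x)$ and $\Sigma_T(x)$ be the mean and covariance of $T(\xi)$ under $P_x$. The standardized covariance, ideal signal, and estimation error are
$$
\Sigma_b:=\widehat D_b^{-1}\Sigma_T(\bar x_b)\widehat D_b^{-1},\qquad
C_b^\star:=\Sigma_bV_bH_b(z_b^{\rm SAA},\bar x_b)^\top,\qquad
\varepsilon_b^C:=\|\widehat C_b-C_b^\star\|.\tag{4}
$$

**Assumption 4 (Finite-sample covariance conditions).** Given the training contexts, the following hold in every chart with nonrandom constants.

(i) The $\xi_i$ are independent, within and across charts, with laws $P_{x_i}$.

(ii) Assumption 3 holds almost surely.

(iii) If $x$ is a training context or a centroid, then $\|T(\xi)\|\le R_T$ and $g(T(\xi))=\xi$ almost surely under $P_x$.

(iv) For $x\in\mathcal X_b$,
$$
\|\Sigma_T(x)-\Sigma_T(\bar x_b)\|\le L_\Sigma\|x-\bar x_b\|_x,\qquad
\|\mu_T(x)-\mu_T(\bar x_b)\|\le L_\mu\|x-\bar x_b\|_x.
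$$
Almost surely, $\overline H_b\|\widehat D_b^{-1}\|^2\le A_{\rm sc}$ and $2R_T\|\widehat D_b^{-1}\|\le\min\{A_{\rm sc},r_{y,b}\}$.

**Theorem 1 (Localization and sampling).** *Put $\widehat J_B:=N^{-1}\sum_i\|x_i-\bar x_{\tau_B(x_i)}\|_x^2$ and $\bar\varepsilon_B^{\rm aff}:=\sum_b(n_b/N)\varepsilon_b^{\rm aff}$. Under Assumptions 1, 2, and 4, for each $\delta\in(0,1)$,*
$$
\sum_{b=1}^B\frac{n_b}N\varepsilon_b^C\le A_{\rm sc}\Bigl\{L_\Sigma\sqrt{\widehat J_B}+L_\mu^2\widehat J_B+\bar\varepsilon_B^{\rm aff}+R_T^2\,\frac{3\sqrt B+\sqrt{8\log(1/\delta)}}{\sqrt N}\Bigr\}
$$
*with probability at least $1-\delta$ given the training contexts.*

*Proof.* The argument is in Section EC.1.1. ∎

The original sampling term is $8R_T^2\sqrt{B\Lambda/N}$, where $\Lambda=\log\{4(d_\xi+1)B/\delta\}$, and the original theorem requires $n_b\ge\Lambda$. Our term is no larger because $\Lambda\ge\max\{1,\log(1/\delta)\}$ and $3+\sqrt8<8$.

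### 5.2. Compact scenario supports

**Assumption 5 (Signal nondegeneracy).** We have $\operatorname{rank}H_b(z_b^{\rm SAA},\bar x_b)=d_b^\star$ and $V_b^\top\Sigma_bV_b\succ0$.

Let the columns of $V_b^\star$ be an orthonormal basis of $\operatorname{range}C_b^\star$, and set
$$
\sigma_b:=\sigma_{d_b^\star}(C_b^\star),\qquad\kappa_b:=\|(V_b^\top V_b^\star)^{-1}\|.
$$
The proof of Theorem 2 verifies that $\sigma_b>0$ and that this inverse exists. Put
$$
\mu_b^{\rm rel}(x):=\mathbb E_{P_x}[V_b^\top T_b(\xi)],\qquad\mathcal M_b:=\{\mu_b^{\rm rel}(x):x\in\mathcal X_b\}.
$$
When $\mathcal M_b$ is bounded, take any simplex containing it, with vertices $u_{b,1}^{\rm rel},\dots,u_{b,d_b^\star+1}^{\rm rel}$. The approximation error of the probability model is then the finite number
$$
\varepsilon_b^{\rm mean}:=\inf_{a_b,\Gamma_b}\ \sup_{x\in\mathcal X_b}\Bigl\|\mu_b^{\rm rel}(x)-\sum_{k=1}^{d_b^\star+1}p_{b,k}(x;a_b,\Gamma_b)\,u_{b,k}^{\rm rel}\Bigr\|.\tag{5}
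$$

**Theorem 2 (Sufficiency and minimality of shared supports).** *Fix a chart $b$ and write $\widehat V:=\widehat V_{b,d_b^\star}$.*

*(i) If Assumption 5 holds and $\varepsilon_b^C<\sigma_b/(1+\kappa_b)$, then $V_b^\top\widehat V$ is invertible. More precisely,*
$$
\sigma_{\min}(V_b^\top\widehat V)\ge\frac1{\kappa_b}-\frac{\varepsilon_b^C}{\sigma_b-\varepsilon_b^C}>0.\tag{6}
$$

*(ii) Suppose in addition that Assumptions 2 and 3 hold, that $\mathcal M_b$ is bounded, and that the vectors $u_{b,k}^\circ:=(V_b^\top\widehat V)^{-1}u_{b,k}^{\rm rel}$ have norm at most $r_{y,b}$. Then the $d_b^\star+1$ scenarios $g_b(\widehat Vu_{b,k}^\circ)$ are well defined. For every $\varepsilon>0$, some probability model of the form (2) on this fixed support gives laws $P_{b,x}^\circ$ with*
$$
\sup_{x\in\mathcal X_b,\,z\in\mathcal Z_b}\|\nabla_zR(z;P_x,x)-\nabla_zR(z;P_{b,x}^\circ,x)\|
\le\varepsilon_b^\circ(\varepsilon):=\overline H_b(\varepsilon_b^{\rm mean}+\varepsilon)+2\varepsilon_b^{\rm aff}.
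$$

*(iii) Let $g_b(y_1),\dots,g_b(y_K)$ be shared scenarios. If every $\mu_b^{\rm rel}(x)$, $x\in\mathcal X_b$, is a convex combination of $V_b^\top y_1,\dots,V_b^\top y_K$, then $K\ge\dim\operatorname{aff}(\mathcal M_b)+1$. If $\mathcal M_b$ also has nonempty interior in $\mathbb R^{d_b^\star}$, then $K\ge d_b^\star+1$.*

*Proof.* The argument is in Section EC.1.2. ∎

You et al. assume $\varepsilon_b^C<\sigma_b/(1+\sqrt2\,\kappa_b)$ in parts (i) and (ii). Their other hypotheses are the same as ours, so Theorem 2 contains their theorem. Eq. (6) also implies their auxiliary bound on $\|(V_b^\top\widehat V)^{-1}\|$, which can be used to check the radius condition in part (ii).

### 5.3. Quality of fitted models

The risk bounds use a finite radius $r_0$ satisfying
$$
\inf\{R_0(z;x):z\in\mathcal Z,\ \|z-z_0(x)\|\le r_0\}=R_0^\star(x)\qquad\text{for every }x\in\mathcal X.\tag{7}
$$

**Proposition 1 (Decision quality).** *Let Assumptions 1 and 2 hold. Fix $x$ and a finitely supported law $P$ with $\sup_{z\in\mathcal B(x)}\|G(z;P,x)\|\le\varepsilon<\eta r_{\rm loc}$. Then*
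$$
\|z(P;x)-z(P_x;x)\|\le\frac\varepsilon\eta,\qquad
R(z(P;x);P_x,x)-R(z(P_x;x);P_x,x)\le\frac{\varepsilon^2}{2\eta}.
$$
*Under Eq. (7), we also have $R_0(z(P;x);x)-R_0^\star(x)\le\varepsilon^2/(2\eta)+\eta_{\rm reg}r_0^2/2$.*

*Proof.* The argument is in Section EC.1.3. ∎

The proposition applies to the model of Theorem 2(ii) whenever $\varepsilon_b^\circ(\varepsilon)<\eta r_{\rm loc}$. It also applies to fixed fitted models. Denote their laws by $\widehat P_{b,x}$, and put
$$
\widehat z(x):=z(\widehat P_{\tau_B(x),x};x),\qquad
\varepsilon_b^{\rm ctr}:=\sup_{z\in\mathcal Z_b}\|G(z;\widehat P_{b,\bar x_b},\bar x_b)\|.
$$

**Assumption 6 (Context regularity).** For some finite $L_B\ge0$ and all $b$, $z\in\mathcal Z_b$, and $x\in\mathcal X_b$,
$$
\|G(z;\widehat P_{b,x},x)-G(z;\widehat P_{b,\bar x_b},\bar x_b)\|\le L_B\|x-\bar x_b\|_x.
$$

For an independent deployment context $x$, set $J_B:=\mathbb E\|x-\bar x_{\tau_B(x)}\|_x^2$ and $\bar\varepsilon^{\rm ctr}:=\{\mathbb E[(\varepsilon_{\tau_B(x)}^{\rm ctr})^2]\}^{1/2}$.

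**Theorem 3 (Out-of-sample risk).** *Let Assumptions 1, 2, and 6 and Eq. (7) hold, with $J_B$ and $\bar\varepsilon^{\rm ctr}$ finite. Suppose that $\varepsilon(x):=\varepsilon_{\tau_B(x)}^{\rm ctr}+L_B\|x-\bar x_{\tau_B(x)}\|_x<\eta r_{\rm loc}$ almost surely and that both risks below are integrable. Then*
$$
\mathbb E[R_0(\widehat z(x);x)]-\mathbb E[R_0^\star(x)]\le\frac{(\bar\varepsilon^{\rm ctr}+L_B\sqrt{J_B})^2}{2\eta}+\frac{\eta_{\rm reg}r_0^2}2.
$$

*Proof.* The argument is in Section EC.1.3. ∎

### 5.4. Finite-sample generalization

The end-to-end bound of You et al. combines Theorem 2 with a standard covering argument. We do not simplify that argument, but include it so that the end-to-end bound is also proved here.

Fix the chart structure and nonempty parameter sets $\Theta_b$, and put $\Theta:=\prod_b\Theta_b$. Draw $n$ i.i.d. observations independently of these choices. Let $\mathcal L(\theta)$ and $\widehat{\mathcal L}_n(\theta)$ be the population and sample means of $\ell_\theta(x,\xi):=\ell(z_b(x;\theta_b),\xi;x)$, where $b=\tau_B(x)$. The fitting objective of chart $b$ is the mean loss over its observations plus a penalty $\Omega_b(\theta_b)\ge0$. Define
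$$
P_b:=K_bd_b+(K_b-1)(d_x+1),\qquad P_{\rm Atlas}:=\sum_bP_b.
$$

**Assumption 7 (Parameter regularity).** There are finite positive constants $R_\Theta$, $L_\Theta$, and $M_\ell$ with the following properties. Each $\theta_b\in\Theta_b$ has Euclidean norm at most $R_\Theta$, has decodable scenarios, and satisfies $\mathbf 1^\top a_b=0$ and $\mathbf 1^\top\Gamma_b=0$. For $x\in\mathcal X_b$ and $\xi\in\Xi$, the map $\theta_b\mapsto\ell(z_b(x;\theta_b),\xi;x)$ is $L_\Theta$-Lipschitz on $\Theta_b$. Each $\ell_\theta$ is measurable, with range in an interval of length $M_\ell$.

**Theorem 4 (Generalization).** *Under Assumptions 1 and 7, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_{\theta\in\Theta}|\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)|\le\varepsilon_n^{\rm est}:=\frac{M_\ell}{\sqrt n}\Biggl[1+\sqrt{\frac{P_{\rm Atlas}\log(1+4R_\Theta L_\Theta\sqrt n/M_\ell)+\log(2/\delta)}2}\Biggr].
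$$
*On this event, if $\widehat\theta\in\Theta$ minimizes the objective of every chart containing observations to within $\varepsilon_{\rm opt}\ge0$, then*
$$
\mathcal L(\widehat\theta)\le\inf_{\theta\in\Theta}\bigl\{\mathcal L(\theta)+\max_b\Omega_b(\theta_b)\bigr\}+2\varepsilon_n^{\rm est}+\varepsilon_{\rm opt}.\tag{8}
$$

**Corollary 1 (Excess risk).** *In Theorem 4, suppose that every chart has $d_b=d_b^\star$ and $K_b=d_b^\star+1$ and satisfies the hypotheses of Theorem 2(ii). For some $\varepsilon>0$, let $\theta_b^\circ$ parameterize the model constructed there, with logits centered to sum to zero. Assume that $\theta_b^\circ\in\Theta_b$ and $\varepsilon_b^\circ(\varepsilon)<\eta r_{\rm loc}$ for all $b$, that Eq. (7) holds, and that $R_0^\star(x)$ is integrable. Then, with probability at least $1-\delta$,*
$$
\mathcal L(\widehat\theta)-\mathbb E[R_0^\star(x)]\le\max_b\frac{\varepsilon_b^\circ(\varepsilon)^2}{2\eta}+\frac{\eta_{\rm reg}r_0^2}2+\max_b\Omega_b(\theta_b^\circ)+2\varepsilon_n^{\rm est}+\varepsilon_{\rm opt}.
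$$

*Proof.* Both statements are proved in Section EC.1.4. ∎

## 6. Conclusion

The shared-support construction needs only that no nonzero estimated direction is annihilated by $V_b^\top$. Checking this one vector at a time removes the alignment of bases and the expansion of an inverse, together with the factor $\sqrt2$ lost in the alignment. The localization and decision bounds likewise reduce to scalar arguments. The separate proposition of You et al. on recovering $d_b^\star$ from data is not needed for these results, and we have not revisited it.

# E-Companion

## EC.1. Proofs and Auxiliary Results

### EC.1.1. Proof of Theorem 1

**Theorem EC.1 (McDiarmid 1989).** *Let $F$ be a measurable real function of $m$ independent variables. If changing any one variable changes $F$ by at most $\gamma$, then, for $\delta\in(0,1)$, we have $F\le\mathbb EF+\gamma\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.*

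*Proof of Theorem 1.* Condition on the training contexts. Put $W_i:=T(\xi_i)$ and
$$
S_b:=\frac1{n_b}\sum_{i\in I_b}(W_i-\widehat\mu_b)(W_i-\widehat\mu_b)^\top,\qquad
F:=\sum_b\frac{n_b}N\|S_b-\Sigma_T(\bar x_b)\|.
$$
The reduction in Step 1 and the bias estimate in Step 2 follow You et al. (2026).

*Step 1. Reduction to $F$.* The vectors $Y_i:=T_b(\xi_i)$, $i\in I_b$, sum to zero. By Assumption 4, they satisfy $g_b(Y_i)=\xi_i$ and $\|Y_i\|\le\min\{A_{\rm sc},r_{y,b}\}$. Eq. (3) therefore gives
$$
\widehat C_b-C_b^\star=\widehat D_b^{-1}\{S_b-\Sigma_T(\bar x_b)\}\widehat D_b^{-1}V_bH_b(z_b^{\rm SAA},\bar x_b)^\top+\frac1{n_b}\sum_{i\in I_b}Y_i\,r_b(z_b^{\rm SAA},Y_i,\bar x_b)^\top.
$$
Taking norms and averaging yields $\sum_b(n_b/N)\varepsilon_b^C\le A_{\rm sc}(F+\bar\varepsilon_B^{\rm aff})$.

*Step 2. The mean of $F$.* Let $m_b$ and $\bar S_b$ be the mean and covariance of $T(\xi)$ under the mixture $n_b^{-1}\sum_{i\in I_b}P_{x_i}$, so that
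$$
\bar S_b=\frac1{n_b}\sum_{i\in I_b}\bigl[\Sigma_T(x_i)+\{\mu_T(x_i)-m_b\}\{\mu_T(x_i)-m_b\}^\top\bigr].
$$
The sum $\sum_{i\in I_b}\|\mu_T(x_i)-m_b\|^2$ can only increase when the mean $m_b$ is replaced by $\mu_T(\bar x_b)$. Assumption 4(iv) and Cauchy–Schwarz thus give
$$
\sum_b\frac{n_b}N\|\bar S_b-\Sigma_T(\bar x_b)\|\le L_\Sigma\sqrt{\widehat J_B}+L_\mu^2\widehat J_B.
$$
The remaining error is
$$
S_b-\bar S_b=\frac1{n_b}\sum_{i\in I_b}\bigl(W_iW_i^\top-\mathbb E[W_iW_i^\top]\bigr)-(\widehat\mu_b-m_b)\widehat\mu_b^\top-m_b(\widehat\mu_b-m_b)^\top.
$$
Because variances add, an average of $n_b$ independent vectors of norm at most $a$ has expected distance at most $a/\sqrt{n_b}$ from its mean. Apply this to $W_i$, and to $W_iW_i^\top$ in the Frobenius norm, to obtain $\mathbb E\|S_b-\bar S_b\|\le3R_T^2/\sqrt{n_b}$. Since $\sum_b\sqrt{n_b}\le\sqrt{BN}$,
$$
\mathbb EF\le L_\Sigma\sqrt{\widehat J_B}+L_\mu^2\widehat J_B+3R_T^2\sqrt{B/N}.
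$$

*Step 3. Concentration.* Write $n_bS_b=n_b^{-1}\sum_{i<j}(W_i-W_j)(W_i-W_j)^\top$, with indices in $I_b$. The terms involving a given $W_i$ contribute a positive semidefinite matrix of norm at most $4R_T^2$. Two such matrices differ by at most $4R_T^2$ in norm. Theorem EC.1 therefore applies to $F$ with $\gamma=4R_T^2/N$, giving $F\le\mathbb EF+R_T^2\sqrt{8\log(1/\delta)/N}$ with probability at least $1-\delta$. ∎

### EC.1.2. Proof of Theorem 2

We drop the chart index and write $d:=d_b^\star$ and $C:=C_b^\star$.

*Proof. Part (i).* By Eq. (4), $\operatorname{rank}C\le d$. By Assumption 5, $V^\top C=(V^\top\Sigma V)H(z^{\rm SAA},\bar x)^\top$ has rank $d$. Hence $C$ has rank $d$ and $V^\top$ is injective on its range. Thus $\sigma>0$, the constant $\kappa$ is well defined, and
$$
\|V^\top c\|\ge1/\kappa\qquad\text{for every unit vector }c\in\operatorname{range}C.\tag{EC.1}
$$

On the $d$-dimensional row space of $C$, we have $\|\widehat Cw\|\ge(\sigma-\varepsilon^C)\|w\|$, so $\sigma_d(\widehat C)\ge\sigma-\varepsilon^C>0$. Any unit vector $y\in\operatorname{range}\widehat V$ can therefore be written as $y=\widehat Cw$ with $\|w\|\le1/(\sigma-\varepsilon^C)$. It follows that
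$$
\|y-Cw\|\le\rho:=\frac{\varepsilon^C}{\sigma-\varepsilon^C}.
$$
Choose a unit vector $c\in\operatorname{range}C$ with $Cw\in\mathbb Rc$, and put $t:=c^\top y\in[-1,1]$. Since both vectors have unit length,
$$
\|c-ty\|=\sqrt{1-t^2}=\operatorname{dist}(y,\mathbb Rc)\le\rho.
$$
Eq. (EC.1) and $\|V^\top\|=1$ now give
$$
\frac1\kappa\le\|V^\top c\|\le|t|\,\|V^\top y\|+\|c-ty\|\le\|V^\top y\|+\rho.
$$
The hypothesis $\varepsilon^C<\sigma/(1+\kappa)$ gives $\rho<1/\kappa$. As $\widehat V$ has orthonormal columns, Eq. (6) follows.

*Part (ii).* The vectors $y_k:=\widehat Vu_k^\circ$ satisfy $V^\top y_k=u_k^{\rm rel}$ and $\|y_k\|=\|u_k^\circ\|\le r_y$, so they can be decoded by Assumption 3. Choose a probability model $p^\circ$ within $\varepsilon$ of the infimum in Eq. (5). For $x\in\mathcal X_b$ and $z\in\mathcal Z_b$, substituting Eq. (3) into Eq. (1) cancels $\beta$ and leaves
$$
G(z;P_x^\circ,x)=H(z,x)\Bigl\{\mu^{\rm rel}(x)-\sum_kp_k^\circ(x)u_k^{\rm rel}\Bigr\}+\mathbb E_{P_x}[r(z,T_b(\xi),x)]-\sum_kp_k^\circ(x)\,r(z,y_k,x).
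$$
By Assumption 3, the three terms have norms at most $\overline H(\varepsilon^{\rm mean}+\varepsilon)$, $\varepsilon^{\rm aff}$, and $\varepsilon^{\rm aff}$.

*Part (iii).* The set $\mathcal M$ lies in the affine hull of $K$ points, which has dimension at most $K-1$. A set with nonempty interior in $\mathbb R^d$ has affine dimension $d$. ∎

### EC.1.3. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Write $z_1:=z(P_x;x)$, $z_2:=z(P;x)$, and $D:=\|z_2-z_1\|$. The first two bounds are immediate if $D=0$. Otherwise, put $L:=\min\{D,r_{\rm loc}\}$. For $s\in[0,D]$, let $h_1(s)$ and $h_2(s)$ be the values of $R(\cdot;P_x,x)$ and $R(\cdot;P,x)$ at $z_1+s(z_2-z_1)/D$.

The convex function $h_2$ is minimized at $D$, so $h_2'(L)\le0$. The gradient error bound then gives $h_1'(L)\le\varepsilon$. By strong convexity of $h_1$ on $[0,L]$,
$$
h_1'(s)\le\varepsilon-\eta(L-s),\qquad0\le s\le L.\tag{EC.2}
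$$
Optimality of $z_1$ gives $h_1'(0)\ge0$. Hence $L\le\varepsilon/\eta<r_{\rm loc}$, and so $D=L\le\varepsilon/\eta$. Integrating Eq. (EC.2) yields
$$
h_1(D)-h_1(0)\le\varepsilon D-\frac{\eta D^2}2\le\frac{\varepsilon^2}{2\eta}.
$$
For the last claim, every $z\in\mathcal Z$ within distance $r_0$ of $z_0(x)$ satisfies
$$
R_0(z_2;x)\le R(z_2;P_x,x)\le R(z;P_x,x)+\frac{\varepsilon^2}{2\eta}\le R_0(z;x)+\frac{\eta_{\rm reg}r_0^2}2+\frac{\varepsilon^2}{2\eta}.
$$
Take the infimum over these $z$ and use Eq. (7). ∎

*Proof of Theorem 3.* By Assumption 6, the gradient error on $\mathcal B(x)\subseteq\mathcal Z_{\tau_B(x)}$ is at most $\varepsilon(x)$. Apply Proposition 1 and take expectations. The triangle inequality in $L^2$ gives $\{\mathbb E[\varepsilon(x)^2]\}^{1/2}\le\bar\varepsilon^{\rm ctr}+L_B\sqrt{J_B}$. ∎

### EC.1.4. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Put $s:=M_\ell/(2L_\Theta\sqrt n)$. The set $\Theta_b$ lies in a ball of radius $R_\Theta$ in a subspace of dimension $P_b$. A maximal $s$-separated subset of $\Theta_b$ is an $s$-net. Comparing the volumes of disjoint balls of radius $s/2$ shows that it has at most $(1+2R_\Theta/s)^{P_b}$ points. The product of these nets has at most $M:=(1+2R_\Theta/s)^{P_{\rm Atlas}}$ points.

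At each point, apply Theorem EC.1 to $\pm\widehat{\mathcal L}_n$, with $\gamma=M_\ell/n$ and failure probability $\delta/(2M)$. With probability at least $1-\delta$, we obtain $|\widehat{\mathcal L}_n-\mathcal L|\le M_\ell\sqrt{\log(2M/\delta)/(2n)}$ throughout the product net. Moving each $\theta_b$ to its nearest net point changes each of $\widehat{\mathcal L}_n$ and $\mathcal L$ by at most $L_\Theta s=M_\ell/(2\sqrt n)$. This proves the uniform bound.

Next, average the chartwise optimality inequalities, weighting each chart by its share of the observations. Since the penalties are nonnegative, $\widehat{\mathcal L}_n(\widehat\theta)\le\widehat{\mathcal L}_n(\theta)+\max_b\Omega_b(\theta_b)+\varepsilon_{\rm opt}$ for every $\theta\in\Theta$. The uniform bound at $\widehat\theta$ and $\theta$ gives Eq. (8). ∎

*Proof of Corollary 1.* Centering the logits leaves the probabilities in Eq. (2) unchanged. Theorem 2(ii) and Proposition 1, averaged over $x$, therefore give
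$$
\mathcal L(\theta^\circ)-\mathbb E[R_0^\star(x)]\le\max_b\frac{\varepsilon_b^\circ(\varepsilon)^2}{2\eta}+\frac{\eta_{\rm reg}r_0^2}2.
$$
Taking $\theta=\theta^\circ$ in Eq. (8) completes the proof. ∎
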